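\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\wghts}{\mathbf{Weight}}
\newcommand{\sieves}{\mathbf{Sieve}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\prj}{\mathcal{P}}
\newcommand{\rips}{\mathcal{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stationary Sieving and Clustering Domains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Culbertson, Guralnik and Stiller classified a natural family of hierarchical
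clustering methods with overlaps, the stationary sieving functors, by putting
them in bijection with the categories of weights known as clustering domains.
We give a shorter, self-contained proof of their theorem, including the unique
factorization through Rips sieving. The idea is to attach to a projection the
class of all pullbacks of its values. This class is closed under pullbacks by
construction, and one inequality shows both that it is a clustering domain and
that it determines the projection. That inequality replaces the separate proofs
of monotonicity, pullback closure, sup-closure and uniqueness.
\end{abstract}

\maketitle

\section{Introduction}

Hierarchical clustering has long been understood as a way of replacing a
dissimilarity by a simpler one. Jardine and Sibson~\cite{js} developed this view
for methods whose clusters may overlap. They encoded a dissimilarity as an
increasing family of symmetric reflexive relations, and they studied methods
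which return the largest admissible dissimilarity below the data. The order
theory of overlapping clusters was pursued further by Janowitz~\cite{janowitz}
and by Bandelt and Dress~\cite{bd}.

A second line of work began with Carlsson and M\'emoli~\cite{cm-2010,cm-2013},
who expressed consistency across data sets by asking that a clustering method be
a functor. Overlaps were brought into this setting by Culbertson, Guralnik,
Hansen and Stiller~\cite{cghs}, and Shiebler~\cite{shiebler} later recast such
methods in terms of simplicial complexes. The two lines meet in the main theorem
of Culbertson, Guralnik and Stiller~\cite[Theorem~28]{cgs}: stationary sieving
functors correspond bijectively to clustering domains. Its uniqueness part
extends a characterization of single linkage by Zhu \emph{et al.}~\cite{zhu}.

Outside clustering, the theorem has two classical relatives. One is the
correspondence between closure operators and closure
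systems~\cite[Chapter~7]{dp}. The other describes the concretely reflective
subcategories of a topological category as those closed under initial
structures~\cite[Section~21]{ahs}.

In this paper we prove the theorem of~\cite{cgs} from the definitions, assuming
none of these results. Most of the original argument goes into recovering a
clustering domain from a projection. One takes the image of the projection,
verifies each closure property in turn, and proves separately that the image
determines the projection. We take instead all \emph{pullbacks} of weights in
the image, after which a single inequality remains to be checked. This is the
only step for which we claim novelty, and Section~\ref{sec:discussion} compares
it with the earlier arguments. All the notions defined below are those
of~\cite{cgs}.

\subsection{Weights and Pullbacks}
Underlying sets $X,Y,\ldots$ are always finite and non-empty.

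\begin{definition}
A \defn{weight} on $X$ is a symmetric function $u\colon X\times X\to[0,\infty)$
vanishing on the diagonal. Weights on $X$ are ordered pointwise. The
\defn{pullback} of a weight $v$ on $Y$ along a map $f\colon X\to Y$ is the
weight $(f^*v)_{xy}=v_{f(x)f(y)}$. The category $\wghts$ has the pairs $(X,u)$
as objects, and a morphism $(X,u)\to(Y,v)$ is a map $f$ with $f^*v\leq u$.
\end{definition}

We usually write $u$ for $(X,u)$. Pullback preserves the order, and
$g^*f^*v=(f\circ g)^*v$. A functor is \defn{fibered} if it leaves underlying
sets and maps unchanged. Such a functor is determined by its values on objects.
Conversely, a rule on objects which keeps the underlying set is a fibered
functor as soon as every morphism remains a morphism.

\section{Overlapping Clusters: Sieves}

A \defn{face} of a cover of $X$ is a subset of one of its members. The cover is
\defn{non-nested} if no member properly contains another; its members are then
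exactly its maximal faces. It is \defn{flag} if a set $A\subseteq X$ is a face
whenever $\{x,y\}$ is a face for all $x,y\in A$. One cover \defn{refines}
another if every face of the first is a face of the second.

\begin{definition}
A \defn{sieve} on $X$ is a family $\theta=(\theta_t)_{t\geq0}$ of non-nested
flag covers of $X$ such that
\begin{enumerate}
  \item[(i)] $\theta_s$ refines $\theta_t$ whenever $s<t$;
  \item[(ii)] for each $t$, the family is constant on some interval
    $[t,t+\varepsilon)$ with $\varepsilon>0$;
  \item[(iii)] $\theta_t=\{X\}$ for some $t$.
\end{enumerate}
A morphism $(X,\theta)\to(Y,\psi)$ in the category $\sieves$ is a map $f$ such
that $\theta_t$ refines $f^{-1}(\psi_t)$ for all $t$. Equivalently, $f$ carries
faces of $\theta_t$ to faces of $\psi_t$. A \defn{sieving functor} is a fibered
functor from $\wghts$ to $\sieves$.
\end{definition}

Write $\diam_wA=\max_{x,y\in A}w_{xy}$, with $\diam_w\varnothing=0$. The
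\defn{Rips sieve} $\rips w$ of a weight $w$ and the weight $\JJ\theta$ of a
sieve $\theta$ are given by
\begin{align*}
  (\rips w)_t&=\{\text{maximal sets }A\subseteq X\text{ with }\diam_wA\leq t\},\\
  (\JJ\theta)_{xy}&=\min\{t\geq0 : \{x,y\}\text{ is a face of }\theta_t\}.
\end{align*}
The next fact is \cite[Proposition~13]{cgs}, whose antecedents are
in~\cite{js,cm-2010}. We include the verifications that are left to the reader
in~\cite{cgs}.

\begin{proposition}\label{prop:rips}
These formulas define mutually inverse fibered functors
$\rips\colon\wghts\to\sieves$ and $\JJ\colon\sieves\to\wghts$.
\end{proposition}

\begin{proof}
Since $X$ is finite,
\begin{equation}\label{eq:faces}
  A\text{ is a face of }(\rips w)_t\iff\diam_wA\leq t.
\end{equation}
The right side holds for singletons and is tested on pairs, so $(\rips w)_t$ is
a flag cover; it is non-nested by maximality. The right side also persists as
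$t$ grows, is unchanged until $t$ reaches the next value of $w$, and holds for
$A=X$ when $t$ is large. Thus $\rips w$ is a sieve, and taking $A=\{x,y\}$ gives
$\JJ\rips w=w$.

For a sieve $\theta$, the set of $t$ at which $\{x,y\}$ is a face is non-empty
by (iii), is upward closed by (i), and contains its infimum by (ii). It contains
$0$ if $x=y$. Hence $w=\JJ\theta$ is a well-defined weight, and this set is
$[w_{xy},\infty)$. So $\theta_t$ and $(\rips w)_t$ have the same two-point
faces. Being flag they have the same faces, and being non-nested they are equal.
Thus $\rips\JJ\theta=\theta$.

Finally, by \eqref{eq:faces}, a map $f$ is a morphism $\rips u\to\rips v$
exactly when $\diam_vf(A)\leq\diam_uA$ for all $A$, that is, when $f^*v\leq u$.
So both $\rips$ and $\JJ$ preserve morphisms.
\end{proof}

\section{Clustering Domains}

\begin{definition}\label{def:domain}
A \defn{clustering domain} is a full subcategory $\DD$ of $\wghts$, closed under
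pullbacks along all maps, such that for every weight $w$ the members of $\DD$
below $w$ form a non-empty set whose pointwise supremum belongs to $\DD$. We
denote this supremum by $\prj_\DD w$.
\end{definition}

The supremum is itself below $w$. The second requirement therefore says just
that \emph{there is a greatest member of $\DD$ below $w$}, namely $\prj_\DD w$.

\subsection{Projections and the correspondence}

\begin{definition}[Projection, Stationarity]
A \defn{projection} is a fibered functor $\prj\colon\wghts\to\wghts$ which is
\defn{idempotent} ($\prj\prj w=\prj w$) and \defn{contracting}
($\prj w\leq w$). A sieving functor $\CC$ is \defn{stationary} if $\JJ\circ\CC$
is a projection.
\end{definition}

\begin{theorem}[Culbertson--Guralnik--Stiller]\label{thm:main}
The assignments
\[
  \DD\ \longmapsto\ \prj_\DD\ \longmapsto\ \rips\circ\prj_\DD
\]
are bijections from clustering domains to projections, and from projections to
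stationary sieving functors. The image of $\prj_\DD$ is $\DD$. Consequently, for
each stationary sieving functor $\CC$ there is exactly one pair, consisting of a
clustering domain $\DD$ and a projection $\prj$ with image $\DD$, for which the
following diagram commutes:
\[
\begin{tikzcd}
  \wghts \arrow[d,"\prj"'] \arrow[dr,"\CC"] & \\
  \DD \arrow[r,"{\rips|_{\DD}}"'] & \sieves.
\end{tikzcd}
\]
\end{theorem}

\begin{proof}
Let $\DD$ be a clustering domain. The rule $\prj_\DD$ is contracting, takes its
values in $\DD$, and fixes every member of $\DD$. If $f^*v\leq u$, then
$f^*\prj_\DD v$ is a member of $\DD$ below $u$, so
$f^*\prj_\DD v\leq\prj_\DD u$. Hence $\prj_\DD$ is a projection with image
$\DD$. In particular, $\DD\mapsto\prj_\DD$ is injective.

Now let $\prj$ be a projection, and let $\DD$ be the full subcategory of all
weights of the form $f^*\prj v$, where $f\colon X\to Y$ is any map and $v$ is
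any weight on $Y$. It is closed under pullbacks by construction. For each weight
$u$, the weight $\prj u=\mathrm{id}^*\prj u$ is a member of $\DD$ below $u$. It
is the greatest one, because functoriality and idempotency give
\begin{equation}\label{eq:key}
  f^*\prj v\leq u
  \quad\Longrightarrow\quad
  f^*\prj v=f^*\prj\prj v\leq\prj u.
\end{equation}
So $\DD$ is a clustering domain and $\prj=\prj_\DD$. This proves the first
bijection.

By Proposition~\ref{prop:rips}, the equation $\CC=\rips\circ\prj$ is equivalent
to $\prj=\JJ\circ\CC$. In view of the definition of stationarity, this is the
second bijection. It also shows that the diagram commutes precisely when
$\prj=\JJ\circ\CC$, with $\DD$ its image.
\end{proof}

\begin{remark}
One could read the sup-closure condition of~\cite{cgs} as requiring that every
non-empty bounded family $S$ of members of $\DD$ on a set $X$ have its supremum
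$s$ in $\DD$. This gives the same domains: under Definition~\ref{def:domain},
$\prj_\DD s$ is an upper bound for $S$ lying below $s$, so
$s=\prj_\DD s\in\DD$.
\end{remark}

\subsection{Examples: the three axioms}
The second paragraph of the proof invokes idempotency, contraction and
functoriality once each. None of these three appeals can be avoided.

\begin{example}
All weights form a clustering domain, with projection $w\mapsto w$. So do the
integer-valued weights, with projection $w\mapsto\lfloor w\rfloor$. Each rule
below satisfies two of the axioms and maps onto the objects of one of these
domains, yet differs from its projection on the two-point space of
diameter~$3/2$.
\begin{enumerate}
  \item The rule $w\mapsto w/2$ is functorial and contracting.
  \item The rule $w\mapsto\lceil w\rceil$ is functorial and idempotent.
  \item The rule which fixes integer-valued weights and sends all others to $0$
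    is idempotent and contracting.
\end{enumerate}
\end{example}

\subsection{Discussion: Comparison with earlier proofs}\label{sec:discussion}
The first paragraph of our proof is the argument of
\cite[Proposition~20]{cgs}, and the passage between weights and sieves is also
as in that paper. The saving is in the converse direction, where~\cite{cgs}
gives four arguments:
\begin{enumerate}
  \item[(a)] a projection preserves the order (Remark~22 there);
  \item[(b)] two projections with the same image agree (Proposition~23);
  \item[(c)] the image is closed under pullbacks (Theorem~25);
  \item[(d)] the image is sup-closed (also Theorem~25).
\end{enumerate}
None of these is a step in the proof above. All four are consequences of the
identity $\prj=\prj_\DD$, which we obtain directly from~\eqref{eq:key}.

The classical theory shortens this list but does not remove it. Applying the
theory of closure operators on each set $X$, with the order reversed, yields (b)
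and (d). It needs (a) as input, and it leaves (c), which relates different sets,
to be proved separately. In categorical terms, \eqref{eq:key} is the familiar
universal property of a reflection, and from this property one usually goes on
to deduce that the image is closed under initial structures. That deduction is
what our choice of $\DD$ avoids. The choice is a small instance of the standard
device of generating a subcategory by initial structures~\cite{ahs}, using
single maps only. We never have to check that it adds nothing to the image of
$\prj$, since the first half of the proof has already identified the image of
$\prj_\DD$ with $\DD$.

\end{document}
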